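\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof of the $\Omega(\sqrt{\ell D})$ lower bound on\\ distributed random walk computation in multigraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of rounds that a network with $O(\log n)$-bit messages needs to sample a random walk. Nanongkai, Das Sarma and Pandurangan [PODC'11] proved that a walk of length $\Theta(\ell)$ takes $\Omega(\sqrt{\ell D}+D)$ rounds on some $n$-node multigraphs of diameter $\Theta(D)$, for $D\le \ell\le (n/(D^3\log n))^{1/4}$. Their proof builds a hierarchy of highways, simulates it by a two-party protocol with moving cuts, and then invokes the pointer chasing theorem of Nisan and Wigderson.

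We give a short, self-contained proof. Our network is a sequence of layers attached to a spider-shaped tree. Each pointer map is held by a separate player, and the maps are placed so far apart that the simulation can use one fixed cut. The pointer chasing bound for these players is proved directly from Pinsker's inequality. The proof covers the wider range $4\le D\le\ell\le(n/\log n)^{1/3}$, with multigraphs of diameter exactly $D$ and walks of length exactly $\ell$. It applies to randomized algorithms, even when they may err by $1/3$ in total variation distance.
\end{abstract}

\noindent{\bf Keywords:} Random walks, CONGEST model, Lower bounds, Pointer chasing.

\section{Introduction}

Networks use random walks to sample nodes, to build random spanning trees and to estimate mixing times. Forwarding a token produces a walk of length $\ell$ in $\ell$ rounds. On a network of diameter $D$ one can do better, by preparing short walks in parallel and joining them, at a cost of about $\sqrt{\ell D}$ rounds~\cite{DNPT10,DNPT13}. Nanongkai, Das Sarma and Pandurangan~\cite{NDP11} showed that this cost is unavoidable. The purpose of this paper is to prove their theorem more simply. We first fix the model and the problems, and then compare the two proofs.

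\subsection{Distributed computing model}

We use the model of~\cite{NDP11}. A network is a connected undirected multigraph whose $n$ nodes have distinct IDs. Computation proceeds in synchronous rounds. In a round, every edge carries at most $B$ bits in each direction, and local computation is free. The $\mathcal{CONGEST}$ model is the case $B=O(\log n)$.

A node initially knows its own ID, its incident edges and the IDs at their other ends. It may also know all parameters of the problem and the family from which the network is taken. Algorithms may use private and public coins. Running time means the worst-case number of rounds. Logarithms are to base $2$, and $[w]=\{1,\dots,w\}$.

\subsection{Problems}

A random walk of length $\ell$ from a source $s$ is a sequence $s=v_0,v_1,\dots,v_\ell$ in which each step follows a uniformly random incident edge. Its \emph{destination} is $v_\ell$. There are three versions of the problem of performing the walk.
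\begin{enumerate}
\item \emph{Destination outputs source:} $v_\ell$, and no other node, outputs the ID of $s$.
\item \emph{Source outputs destination:} $s$ outputs the ID of $v_\ell$.
\item \emph{Nodes know their positions:} every node $v$ outputs the indices $j$ with $v_j=v$.
\end{enumerate}
In each version the outputs \emph{name} a destination. It is, respectively, the only node that outputs the ID of $s$, the node whose ID $s$ outputs, or the only node that claims position $\ell$. If there is no such node, the outputs name a failure symbol.

An algorithm is \emph{$\epsilon$-error} on a family of networks if, on each of them, the distribution of what it names is within total variation distance $\epsilon$ of the distribution of $v_\ell$. Exact algorithms are $0$-error. An exact algorithm that finishes in $T$ rounds with probability at least $2/3$ becomes $1/3$-error when it is stopped after $T$ rounds. So lower bounds for $1/3$-error algorithms also apply to Las Vegas algorithms.

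\subsection{Previous work and our result}

Das Sarma, Nanongkai and Pandurangan~\cite{DNP09} gave the first algorithm with running time sublinear in $\ell$. With Tetali~\cite{DNPT10,DNPT13}, they then solved all three versions in $\tilde O(\sqrt{\ell D}+D)$ rounds with high probability, where $\tilde O$ hides polylogarithmic factors. The paper~\cite{DNPT10} also contains a lower bound for a restricted class of algorithms.

The lower bound for all algorithms is Theorem~1.1 of~\cite{NDP11}. It says that if $D\le\ell\le(n/(D^3\log n))^{1/4}$, then each version takes $\Omega(\sqrt{\ell D}+D)$ rounds for a walk of length $\Theta(\ell)$ on some family of $n$-node networks. The diameter is stated there as $D$, and the construction gives $\Theta(D)$. We know of no other proof of this theorem. Its pointer chasing ingredient~\cite{NW93} has since been sharpened~\cite{Yeh20,MYZ25} and, for deterministic protocols, given a short proof~\cite{Vio25}. Those results do not simplify the network or the simulation, which make up most of~\cite{NDP11}. We prove the following.

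\begin{theorem}\label{thm:main}
Let $n,D,\ell,B$ be positive integers with $4\le D\le\ell\le n^{1/3}$, and let
\[
\gamma=\frac1{100}\min\Big\{1,\frac{n}{\ell^3B}\Big\}.
\]
There is a family of $n$-node multigraphs of diameter exactly $D$ on which every $1/3$-error algorithm with bandwidth $B$ takes more than $\gamma\sqrt{\ell D}$ rounds to perform a random walk of length $\ell$, in any of the three versions.
\end{theorem}

This contains the theorem of~\cite{NDP11}. If $B=O(\log n)$ and $\ell\le(n/\log n)^{1/3}$, which holds throughout their range, then $\gamma=\Omega(1)$. Since $\sqrt{\ell D}\ge D$, the bound is $\Omega(\sqrt{\ell D}+D)$. Their extension to bandwidth $B$ and $\ell\le(n/(D^3B))^{1/4}$ follows in the same way. For $D\le3$ (and $n\ge64$), apply Theorem~\ref{thm:main} with diameter $4$ and length $\max\{\ell,4\}$. The diameter is then $\Theta(D)$, as it is in~\cite{NDP11}.\footnote{Some such reading is necessary, because the bound fails at diameter exactly $1$. In a complete multigraph with $\ell\le n$, each node $v$ draws independent steps $h_1(v),\dots,h_\ell(v)$ and sends $h_j(v)$ to the $j$th node. A table $h_j$ moves between two nodes in two rounds, one entry through each node, and disjoint pairs can do this at once. Composing the tables in pairs yields an exact sample $h_\ell\circ\dots\circ h_1(s)$ of the destination in $O(\log\ell)$ rounds.}

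\subsection{Techniques and proof overview}

As in~\cite{NDP11}, we force the walk to follow a chain of pointers. The device for doing so, edge multiplicities that grow geometrically, is from~\cite{DNPT10}. In~\cite{NDP11} two players hold all the pointers, and the walk travels back and forth between them. Each player simulates a region that changes with time, and the highways and subpath lengths are tuned to these changes.

We instead lay the walk out in a straight line of $\ell+1$ layers. Against a $T$-round algorithm, we put one random map after every $2T+2$ layers and give each map to its own player. Each layer is connected to a common root by a path of length about $D/2$. The players write on a blackboard every message that enters one of these paths from below. Two observations show that they can do so.
\begin{itemize}
\item In $T$ rounds, a node can learn about at most one of the maps without help from the root.
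\item Help from the root takes about $D/2$ rounds to arrive.
\end{itemize}
Hence $T$ rounds are simulated by about $2T/D$ blackboard phases (Section~\ref{sec:sim}). Unless the blackboard holds very many bits, each phase advances the chain by only one map (Section~\ref{sec:pc}). There is room for about $\ell/(2T)$ maps, so $T=\Omega(\sqrt{\ell D})$ (Section~\ref{sec:main}).

Several ingredients are borrowed. Parallel paths with a thin structure of shortcuts go back to Peleg and Rubinovich~\cite{PR00}; see also~\cite{DHK12}. Our tree is a stretched form of the one that Lotker, Patt-Shamir and Peleg use for diameter $4$~\cite{LPP06}. Le Gall and Magniez~\cite{LM18} also stretch edges into paths to obtain protocols with few rounds. Blackboard simulations of distributed algorithms appear in~\cite{CKP17,EGK20}. Pointer chasing with many players is familiar from data streams~\cite{GM09,AN21}. The argument in Section~\ref{sec:pc} is the induction of Nisan and Wigderson~\cite{NW93} (see also~\cite{Yeh20}), which is shorter when each map is used only once. Our contribution is the layout that combines these ingredients and removes the highways and the moving cuts.

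\section{From blackboard communication to distributed lower bounds}\label{sec:sim}

Consider $r$ players, where player $i$ holds a map $f_i:[w]\to[w]$, and write $f=(f_1,\dots,f_r)$. A \emph{protocol} is deterministic and proceeds in \emph{phases}. In each phase all players simultaneously write a message on a blackboard. A player's message is a function of its own map and of what was written in earlier phases. The \emph{transcript} is the list of all messages, indexed by player and phase. The \emph{cost} of a protocol is the logarithm of the number of its possible transcripts.

In this section we encode $f$ in a network $G_f$ and turn fast algorithms on $G_f$ into protocols with few phases. Given $n,D,\ell,B,\gamma$ as in Theorem~\ref{thm:main}, set
\[
T=\lfloor\gamma\sqrt{\ell D}\rfloor,\qquad d=\lfloor D/2\rfloor,\qquad r=\lceil T/d\rceil+1,\qquad L=2T+2,\qquad w=\lceil n/(2\ell)\rceil .
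\]
We will use the inequalities
\begin{equation}\label{eq:param}
rT\le3\gamma\ell\qquad\text{and}\qquad rL+T<\ell .
\end{equation}
For the first, $d\ge D/3$ and $D\le\ell$ give $rT\le3T^2/D+2T\le3\gamma^2\ell+2\gamma\ell\le3\gamma\ell$. For the second, $rL+T\le5rT<\ell$ if $T\ge1$, and $rL+T=2$ if $T=0$.

\subsection{Description of $G_f$}

\paragraph{The tree.} Start from a root $c$. For each $j=0,\dots,\ell$, attach to $c$ a path of $d-1\ge1$ edges, and call its other end $u_j$. Give $u_j$ the $w$ children $V_j=\{(j,x):x\in[w]\}$, which we call \emph{layer} $j$. The nodes of this path other than $c$, together with $V_j$, form \emph{branch} $j$. To adjust the diameter and the size, attach to $c$ one more path of $D-d$ edges, the \emph{tail}, and then attach leaves to $c$ until there are $n$ nodes. The tree and the IDs do not depend on $f$. \emph{Depth} always refers to this tree, so $u_j$ has depth $d-1$ and the layers have depth $d$.

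\paragraph{The pointers.} Let $g_{iL}=f_i$ for $i\in[r]$, and let $g_j$ be the identity map on $[w]$ for every other integer $j$. For $j\in[\ell]$ and $x\in[w]$, join $(j-1,x)$ to $(j,g_j(x))$ by $n^{2j}$ parallel edges. The source is $s=(0,1)$. See Fig.~\ref{fig:net}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.2cm,y=0.5cm]
\foreach \j in {0,...,8}{
  \draw[dashed] (4,7)--(\j,4);
  \draw (\j,4)--(\j,2.5);
  \draw[rounded corners] (\j-0.15,-0.5) rectangle (\j+0.15,2.5);
  \foreach \y in {0,1,2,4}{\fill (\j,\y) circle (1.6pt);}
}
\foreach \j in {1,2,4,5,7,8}{\foreach \y in {0,1,2}{\draw[very thick] (\j-1,\y)--(\j,\y);}}
\draw[very thick] (2,2)--(3,0) (2,1)--(3,2) (2,0)--(3,1);
\draw[very thick] (5,2)--(6,1) (5,1)--(6,0) (5,0)--(6,1);
\fill (4,7) circle (1.6pt);
\node[above] at (4,7) {$c$};
\node[left] at (0,4) {$u_0$};
\node[right] at (8,4) {$u_\ell$};
\node[left] at (-0.15,2) {$s$};
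\node at (0,-1.2) {$V_0$};
\node at (8,-1.2) {$V_\ell$};
\node at (2.5,-1.2) {$f_1$};
\node at (5.5,-1.2) {$f_2$};
\end{tikzpicture}
\caption{\footnotesize A sketch of $G_f$, without the tail and the extra leaves. Dashed lines are paths of $d-1$ edges. Each $u_j$ is adjacent to all of $V_j$. Thick lines are bundles of parallel edges.}\label{fig:net}
\end{figure}

\begin{lemma}\label{lem:size}
The network $G_f$ has $n$ nodes and diameter $D$.
\end{lemma}
\begin{proof}
Since $4\le D\le\ell\le n^{1/3}$, the number of nodes before the leaves are added is
\[
(\ell+1)w+\ell(d-1)+D\le\tfrac58n+\tfrac54\ell+\tfrac12\ell^2\le\tfrac58n+\ell^2<n .
\]
Nodes on the tail have depth at most $D-d$, and all others have depth at most $d\le D-d$. So all distances are at most $D$. Every path from the end of the tail to a layer passes through $c$ and has length at least $(D-d)+d=D$.
\end{proof}

\subsection{The simulation}

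\begin{theorem}\label{thm:sim}
For every deterministic $T$-round algorithm with bandwidth $B$ on the networks $G_f$, there is a protocol with $r-1$ phases and cost at most $3\ell BT$ whose transcript determines the outputs of all nodes in $V_0\cup V_\ell$.
\end{theorem}

Fix the algorithm. Let $M_t$ be the list of messages that $u_0,\dots,u_\ell$ send to their parents in rounds $1,\dots,t$. The list is empty for $t\le0$. The next lemma expresses both observations of the overview.

\begin{lemma}\label{lem:local}
Let $v$ be a node of depth $a$ in branch $j$, and let $0\le t\le T$. The state of $v$ after round $t$ is determined by $M_{t-a}$ and $g_{j-t},\dots,g_{j+t+1}$.
\end{lemma}
\begin{proof}
Let $U$ consist of all nodes except $u_0,\dots,u_\ell$ and the layers. The initial states in $U$ do not depend on $f$, and $M_t$ lists all messages that enter $U$ by round $t$. Hence $M_t$ determines the state of $c\in U$ after round $t$.

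Now use induction on $t$. The edges at $v$ are determined by $g_j$ and $g_{j+1}$, which settles $t=0$. For $t\ge1$, it is enough to determine the states of $v$ and its neighbors after round $t-1$. If $c$ is one of these nodes, then $a=1$, and $M_{t-1}$ determines the state of $c$. Each of the others lies in branch $j-1$, $j$ or $j+1$ and has depth at least $a-1$. By induction, its state is determined by $M_{(t-1)-(a-1)}=M_{t-a}$ and $g_{j-t},\dots,g_{j+t+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
The \emph{window} of $j$ is the set $\{j-T,\dots,j+T+1\}$. It consists of $L$ consecutive integers, so it contains at most one of $L,2L,\dots,rL$. Assign $u_j$ to player $i$ if the window contains $iL$, and to player $1$ if it contains none of these numbers. That player knows every map indexed by the window.

In phase $k$, the player of $u_j$ writes the messages that $u_j$ sends to its parent in the rounds $t\le T$ with $(k-1)d<t\le kd$. Such a message is a function of the state of $u_j$ after round $t-1$. By Lemma~\ref{lem:local} with $a=d-1$, this state is determined by the maps of the window and by $M_{t-d}$. The list $M_{t-d}$ is already on the blackboard, because $t-d\le(k-1)d$. So the player can compute the message.

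After $r-1=\lceil T/d\rceil$ phases the transcript is $M_T$. Each of its $(\ell+1)T$ entries has at most $2^{B+1}$ possible values, counting silence. The cost is therefore at most $(\ell+1)(B+1)T\le3\ell BT$.

Finally, the windows of $0$ and $\ell$ contain none of $L,\dots,rL$, since $T+1<L$ and, by~\eqref{eq:param}, $rL<\ell-T$. By Lemma~\ref{lem:local}, $M_T$ alone determines the final states in $V_0\cup V_\ell$.
\end{proof}

\section{The pointer chasing problem}\label{sec:pc}

Let $p_0=1$ and $p_i=f_i(p_{i-1})$ for $i\in[r]$. The players can find $p_r$ in $r$ phases by having player $i$ write $p_i$ in phase $i$. With one phase fewer, a cheap protocol can do little better than guess.

\begin{theorem}\label{thm:pc}
Let $r,w\ge1$, and let $f_1,\dots,f_r:[w]\to[w]$ be independent uniformly random maps. If $q\in[w]$ is a function of the transcript of a protocol with $r-1$ phases and cost at most $b$, then
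\[
\Pr[q=p_r]\le\frac1w+\sqrt{\frac{rb}{w}} .
\]
\end{theorem}

We use only textbook facts~\cite{CT06}. Shannon entropy $H$ is subadditive, and it is at most the logarithm of the number of possible values. For a random variable $Y\in[w]$, let $\Delta(Y)$ be its total variation distance from the uniform distribution. For $\phi:[w]\to[0,1]$, let $\bar\phi=\frac1w\sum_x\phi(x)$. Then
\begin{align}
\Delta(Y)^2&\le\log w-H(Y),\label{eq:pinsker}\\
\E\,\phi(Y)&\le\bar\phi+\Delta(Y).\label{eq:tv}
\end{align}
Here~\eqref{eq:pinsker} is Pinsker's inequality with a weaker constant, and~\eqref{eq:tv} follows from the definition of $\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:pc}]
Let $\Pi_k$ be the transcript of the first $k$ phases. Let $F_i^k$ be the set of maps with which player $i$, shown $\Pi_0,\dots,\Pi_{k-1}$ in turn, would write the same $k$ messages that it writes in $\Pi_k$. Thus $F_i^0$ contains all $w^w$ maps, and $F_i^0\supseteq F_i^1\supseteq\cdots$. These sets have two properties.
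\begin{enumerate}
\item[(a)] The inputs that produce $\Pi_k$ are exactly those in $F_1^k\times\dots\times F_r^k$, by induction on $k$. So, given $\Pi_k$, the maps are independent and $f_i$ is uniform on $F_i^k$.
\item[(b)] For $k\ge1$, the set $F_i^k$ is determined by $\Pi_{k-1}$ and $f_i$, since these determine the $k$th message of player $i$.
\end{enumerate}
For $i\in[r]$ and $x\in[w]$, define the \emph{bias}
\[
\delta_i(x)=\Delta(h(x)),\qquad\text{where $h$ is uniform on $F_i^{i-1}$.}
\]
So $\delta_i:[w]\to[0,1]$ is a random function determined by $\Pi_{i-1}$, and $\delta_1=0$.

\medskip\noindent\emph{The average bias is small.} By~\eqref{eq:pinsker} and subadditivity,
\[
\sum_{x}\delta_i(x)^2\le w\log w-\log|F_i^{i-1}|\le\log\frac{w^w}{|F_i^{r-1}|} .
\]
By (a), the right-hand sides sum over $i\in[r]$ to $\log(1/P)$, where $P$ is the probability of the transcript that occurred. Hence $\E\sum_{i,x}\delta_i(x)^2\le H(\Pi_{r-1})\le b$. The Cauchy--Schwarz inequality gives
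\begin{equation}\label{eq:avg}
\sum_{i=1}^r\E\,\bar\delta_i=\frac1w\,\E\sum_{i,x}\delta_i(x)\le\frac{\sqrt{rw\cdot b}}{w}=\sqrt{\frac{rb}{w}} .
\end{equation}

\medskip\noindent\emph{Along the chain, each step adds at most the average bias.} Let $\delta_{r+1}$ be the indicator function of $\{q\}$, so that $\bar\delta_{r+1}=1/w$. Fix $i\in[r]$, and condition on $\Pi_{i-1}$ and on all maps other than $f_i$. This fixes $p_{i-1}$ and $\delta_i$. It also fixes $\delta_{i+1}$: for $i<r$ by (b) applied to $F_{i+1}^i$, and for $i=r$ because $q$ is a function of $\Pi_{r-1}$. By (a), $f_i$ is still uniform on $F_i^{i-1}$, so $p_i=f_i(p_{i-1})$ is at distance $\delta_i(p_{i-1})$ from uniform. Apply~\eqref{eq:tv} with $\phi=\delta_{i+1}$ and remove the conditioning to get
\[
\E\,\delta_{i+1}(p_i)\le\E\,\bar\delta_{i+1}+\E\,\delta_i(p_{i-1}) .
\]
Summing over $i\in[r]$ and using $\delta_1=0$ and~\eqref{eq:avg}, we obtain
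\[
\Pr[q=p_r]=\E\,\delta_{r+1}(p_r)\le\sum_{i=2}^{r+1}\E\,\bar\delta_i\le\frac1w+\sqrt{\frac{rb}{w}} .\qedhere
\]
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

We use the family of all networks $G_f$, which by Lemma~\ref{lem:size} have the required size and diameter. It remains to see that performing the walk finds $p_r$.

\begin{claim}\label{claim:walk}
A random walk of length $\ell$ from $s$ in $G_f$ ends at $(\ell,p_r)$ with probability at least $1-1/n$.
\end{claim}
\begin{proof}
For $j\in[\ell]$, the node $(j-1,x)$ has $n^{2j}$ edges to $(j,g_j(x))$ and at most $wn^{2j-2}+1$ other edges. So the walk takes one of the other edges with probability at most $(w+1)/n^2$. The tree shows that $\ell(w+1)\le n$. Hence all $\ell$ steps go forward with probability at least $1-1/n$. Since $rL<\ell$, the walk then ends at $(\ell,g_\ell\circ\dots\circ g_1(1))=(\ell,p_r)$.
\end{proof}

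\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that a $1/3$-error algorithm for one of the three versions runs in $T=\lfloor\gamma\sqrt{\ell D}\rfloor$ rounds on every $G_f$. By Claim~\ref{claim:walk} and $n\ge64$, it names $(\ell,p_r)$ with probability at least $2/3-1/n>0.6$. By averaging, we can fix all its coins so that it names $(\ell,p_r)$ with probability greater than $0.6$ for a uniformly random $f$.

Apply Theorem~\ref{thm:sim} to this deterministic algorithm. Let $q=x$ if $s$ outputs the ID of $(\ell,x)$ (in version 2), or if $(\ell,x)$ is the only node of $V_\ell$ that declares itself the destination (in versions 1 and 3). Otherwise let $q=1$. Then $q$ is a function of the transcript, and $\Pr[q=p_r]>0.6$.

On the other hand, $w\ge n/(2\ell)\ge8$, and by~\eqref{eq:param} the cost bound $b=3\ell BT$ satisfies
\[
\frac{rb}{w}\le3\gamma\ell\cdot3\ell B\cdot\frac{2\ell}{n}=18\gamma\,\frac{\ell^3B}{n}\le0.18 .
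\]
Theorem~\ref{thm:pc} gives $\Pr[q=p_r]\le1/8+\sqrt{0.18}<0.55$, a contradiction.
\end{proof}

\section{Conclusion}

We have reproved the $\Omega(\sqrt{\ell D}+D)$ lower bound of~\cite{NDP11} on multigraphs, and extended it in the $\mathcal{CONGEST}$ model to $4\le D\le\ell\le(n/\log n)^{1/3}$. The simplification comes from giving each pointer map its own player and its own part of the network.

The argument does not reach the conjecture of~\cite{NDP11} that the bound holds, up to logarithmic factors, for all $\ell=O(n)$. It does not treat diameter exactly $2$ or $3$. Like the original proof, it uses exponentially many parallel edges, and it would be interesting to determine the right bound for simple graphs whose size is polynomial in $\ell$.

\end{document}
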